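# Certifiable Out-of-Sample Sharpe Ratios for Linear Predictive Models with Undisclosed Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Jacquier, Muhle-Karbe and Mulligan compute the out-of-sample Sharpe ratio of a least-squares trading strategy from the number and strength of its signals. We ask how much of it can be certified from the backtest alone, by someone who sees the returns, the forecasts and the positions up to leverage, but not the signals or their number. We work in their iid Gaussian model, with a small Sharpe ratio per period. An exact relation between noncentral Wishart laws shows that predictability can be exchanged for additional signals with almost no change in the law of the backtest. This gives an explicit finite-sample ceiling on every lower confidence bound. We construct a bound that attains the ceiling asymptotically when there are many assets, at least as many signals, a replication ratio bounded away from zero, and no isolated weakly predictable portfolios. Without the last condition, it still attains the best worst-case fraction of the out-of-sample Sharpe ratio. For $m$ assets and a true t-statistic $\tau$, this fraction is $1-(1-m/\tau)_+^2$.

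## 1 Introduction

A manager who has fitted a forecasting model will often show an allocator the backtest while keeping the signals secret. The allocator knows that overfitting has inflated the reported Sharpe ratio, and must decide how much of it to believe.

Jacquier, Muhle-Karbe and Mulligan [JMM25] answer this question for someone who knows the model. They regress the returns of $m$ assets on $p$ iid Gaussian signals over $T$ periods. Suppose that Sharpe ratios per period are small, and write the true one as $\tau/\sqrt T$. Their formulas then give an in-sample Sharpe ratio of about $\sqrt{(\tau^2+pm)/T}$. The fraction that survives out of sample, called the replication ratio, is about $\tau^2/(\tau^2+pm)$. Anyone who knows $p$ can therefore estimate the haircut. An outsider is left with rules of thumb, such as the 50% haircut discussed in [HL15].

Can the formulas be improved so that they need only the backtest? There is some reason for hope, because a backtest contains far more than one Sharpe ratio. One can inspect subperiods, drawdowns and the cross-section of positions. We determine how much such diagnostics can establish in the model of [JMM25], for small Sharpe ratios per period and positions known up to leverage.

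The answer depends on an $m\times m$ matrix $\Omega$, with trace $\tau^2$, that measures how predictable each portfolio is. Adding $k$ signals and subtracting a Wishart matrix with $k$ degrees of freedom from $\Omega$ leaves the law of the entire backtest almost unchanged, as long as the difference stays positive definite. This can continue until $k$ is about

$$k^*(\Omega)=\max_{0\le x<\lambda_{\min}(\Omega)}x\left(1-\operatorname{tr}(\Omega-xI)^{-1}\right).\tag{1.1}$$

Up to explicit errors, no diagnostic can therefore certify more than the fraction $1-mk^*/\tau^2$ of the out-of-sample Sharpe ratio.

We then show that this ceiling is sharp. Let $p\ge m\to\infty$, with the replication ratio bounded away from zero. A single confidence bound, valid in every finite sample, attains the ceiling provided the smallest eigenvalues of $\Omega$ are not isolated. For every spectrum, it certifies at least the fraction $1-(1-m/\tau)_+^2$. No method does better when all portfolios are equally predictable.

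In this regime, secrecy costs nothing as long as the true t-statistic is at most the number of assets. Beyond that threshold, an evenly predictable market can be imitated by a less predictable one with more signals. Uniformly good performance across assets, often taken as a sign of robustness, is the hardest kind to verify.

Section 2 describes the model and what the allocator observes. Section 3 states and interprets the results, Section 4 relates them to earlier work, and Section 5 concludes. The proofs are in Appendices A–C.

## 2 Model Setup

Returns and signals satisfy

$$r_{t+1}=\beta s_t+\epsilon_{t+1},\qquad s_t\sim\mathcal N(0,I_p),\qquad \epsilon_{t+1}\sim\mathcal N(0,\Sigma),$$

where all signals and residuals are independent, $\beta\in\mathbb R^{m\times p}$ and $\Sigma\succ0$. Standardising the signal covariance does not affect least-squares forecasts. For given $m$ and $T$, a *market* is a triple $\theta=(p,\beta,\Sigma)$ with $1\le p\le T-m-1$.

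Stack the training data into $R\in\mathbb R^{m\times T}$ and $S\in\mathbb R^{p\times T}$. The manager computes $\widehat\beta=RS^\top(SS^\top)^{-1}$ and holds positions proportional to $\Sigma^{-1}\widehat\beta s_t$.

### 2.1 The Out-of-Sample Sharpe Ratio

Define the *strength matrix* $\Omega=T\,\Sigma^{-1/2}\beta\beta^\top\Sigma^{-1/2}$, and set

$$\tau^2=\operatorname{tr}\Omega,\qquad \omega=\frac{\tau^2}{m},\qquad \eta^2=\frac{\tau^2+pm}{T},\qquad \rho=\frac{\tau^2}{\tau^2+pm}.$$

Every positive semidefinite matrix of rank at most $p$ is a possible strength matrix. By [JMM25, Proposition 3.1], the expected out-of-sample mean P&L divided by the square root of its expected variance is

$$\mathrm{SR}(\theta)=\rho\eta\left(\frac{T}{T-p-1}+\frac{2\operatorname{tr}\Omega^2}{T^2\eta^2}\right)^{-1/2}.$$

This is their $\mathrm{SR}_{\mathrm{EOOS}}$, and it is the quantity we seek to certify. In particular,

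$$\mathrm{SR}(\theta)\le\rho\eta,\qquad\text{and}\qquad \mathrm{SR}(\theta)=\rho\eta\,(1+O(\eta^2))\quad\text{for }\eta\le1/4.\tag{2.1}$$

To leading order, $\eta$ is the in-sample Sharpe ratio per period, $\rho$ is the replication ratio, and $\tau$ is the true t-statistic.

### 2.2 The Track Record

The allocator observes the returns $R$, the fitted forecasts $F=\widehat\beta S$, and the normalised weight matrix $\Sigma^{-1}/\operatorname{tr}\Sigma^{-1}$. We call this the *track record*. It determines every in-sample position and P&L up to a common leverage factor. The allocator does not see $S$, $p$, $\beta$ or the scale of $\Sigma$. (Exact knowledge of that scale would reveal $p$ to within about $\sqrt{2T/m}$ through the residual sum of squares.)

Put $A=FF^\top$ and $B=(R-F)(R-F)^\top$. The law of $(F,R-F)$ is invariant under right multiplication by orthogonal matrices, and its Gram matrix is $\operatorname{diag}(A,B)$. Given $(A,B)$, it is therefore uniform on an orbit, whatever the market. So $(A,B)$ carries all the information in $(R,F)$.

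Write $\mathrm{Wis}(p,\Lambda)$ for the law of $(M+G)(M+G)^\top$, where $G$ is an $m\times p$ standard Gaussian matrix and $MM^\top=\Lambda$. Abbreviate $\mathrm{Wis}(p)=\mathrm{Wis}(p,0)$. In units where $\Sigma=I$, and given $S$, the matrices $A$ and $B$ are independent with laws $\mathrm{Wis}(p,\beta SS^\top\beta^\top)$ and $\mathrm{Wis}(T-p)$. For $p\ge m$ we may thus take

$$A=XX^\top,\quad X=\big(T^{-1/2}\Omega^{1/2}K,\;0\big)+G,\quad KK^\top\sim\mathrm{Wis}(T),\quad B\sim\mathrm{Wis}(T-p),\tag{2.2}$$

with $K\in\mathbb R^{m\times m}$, $G$ and $B$ independent.

### 2.3 Certificates

Fix $\alpha\in(0,1)$. A *certificate* is a function $L$ of the track record such that

$$\mathbb P_\theta\big(L>\mathrm{SR}(\theta)\big)\le\alpha\qquad\text{for every market }\theta.$$

We want to know how large $L/\mathrm{SR}(\theta)$ can be.

## 3 Main Results

For fixed $p$ and $\Omega$, the law of $A$ in (2.2) tends to $\mathrm{Wis}(p,\Omega)$ as $T\to\infty$. Our starting point is an exact relation between these laws.

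**Proposition 3.1.** *Let $p\ge m$ and $\Omega\succ0$, let $k$ be a positive even integer, and let $W\sim\mathrm{Wis}(k)$. Then, as measures,*

$$\mathrm{Wis}(p,\Omega)\;\ge\;\mathbb E\big[\mathrm{Wis}(p+k,\Omega-W)\,\mathbf 1_{\{W\prec\Omega\}}\big].$$

*Hence, for any event $\mathcal E\subset\{W\prec\Omega\}$ of positive probability, the mixture $\mathbb E[\mathrm{Wis}(p+k,\Omega-W)\mid\mathcal E]$ is within total variation distance $1-\mathbb P(\mathcal E)$ of $\mathrm{Wis}(p,\Omega)$.*

**Remark 1 (An Example).** Take $m=p=2$ and $\Omega=100I$, so that $\rho\approx98\%$. For $k=40$, the standard tail bound for Gaussian matrices gives
$$\mathbb P(W\not\prec\Omega)\le\exp\big(-(10-\sqrt{40}-\sqrt2)^2/2\big)<0.08.$$
The limiting law is therefore within $0.08$ of one generated by markets with 42 signals and replication ratios around $59\%$.

### 3.1 The Certifiable Fraction

Define $k^*=k^*(\Omega)$ by (1.1), with $k^*=0$ for singular $\Omega$. It is increasing in $\Omega$, and $k^*(\omega I)=(\sqrt\omega-\sqrt m)_+^2$. Together with Jensen's inequality, this gives

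$$\big(\sqrt{\lambda_{\min}}-\sqrt m\big)_+^2\le k^*\le\min\big\{\lambda_{\min},\,(\sqrt\omega-\sqrt m)_+^2\big\},\tag{3.1}$$

where $\lambda_{\min}=\lambda_{\min}(\Omega)$. For $\tau>0$, set

$$f=1-\frac{k^*}{\omega},\qquad f_0=1-\Big(1-\frac m\tau\Big)_+^2.$$

Then $f\ge f_0\ge\min\{1,m/\tau\}$, and $f=f_0$ when $\Omega=\omega I$.

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $\theta$ be a market with $\tau>0$ and $\eta\le1/4$, let $z\ge2$, and put*

$$\overline{\mathrm{SR}}=(1+C\eta^2)\Big(1+\frac{5+3z}{\sqrt{f\tau}}\Big)\,f\,\mathrm{SR}(\theta).$$

*There is a mixture of markets, each with out-of-sample Sharpe ratio at most $\overline{\mathrm{SR}}$, whose track record is within total variation distance $2e^{-z^2/2}+C\eta$ of that of $\theta$. Consequently, every certificate satisfies*

$$\mathbb P_\theta\big(L>\overline{\mathrm{SR}}\big)\le\alpha+2e^{-z^2/2}+C\eta.$$

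The imitating managers do not tamper with their backtests. Each reports the least-squares fit of a correctly specified model.

### 3.2 An Optimal Certificate

Let $\widehat\sigma_1\ge\dots\ge\widehat\sigma_m$ be the square roots of the eigenvalues of $B^{-1}A$. Their law depends on the market only through $p$ and the spectrum of $\Omega$. Call a market *compatible* with the track record if, under that market, both one-sided p-values of every $\widehat\sigma_i$ exceed $\alpha/(2m)$. Define

$$\widehat L=\inf\{\mathrm{SR}(\tilde\theta):\tilde\theta\text{ is compatible}\},\qquad\inf\emptyset=\infty.$$

The true market is compatible with probability at least $1-\alpha$. So $\widehat L$ is a certificate for every $m$ and $T$, and it uses no information about $\Sigma$.

**Theorem 3.3.** *Consider a sequence of markets, with $m$ and $T$ allowed to vary, such that*

$$p\ge m,\qquad\eta\to0,\qquad\liminf\rho>0,\qquad f\tau\to\infty.$$

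*The last condition follows from the others if $m\to\infty$. For every $\varepsilon>0$:*

1. *Every sequence of certificates satisfies $\limsup\mathbb P_\theta\big(L>(1+\varepsilon)f\,\mathrm{SR}(\theta)\big)\le\alpha$.*

2. *We have $\mathbb P_\theta\big(\widehat L\ge(1-\varepsilon)f\,\mathrm{SR}(\theta)\big)\to1$ if either $f\tau/m\to\infty$ or*
$$\liminf\tfrac1m\#\{i:\lambda_i(\Omega)\le\lambda_{\min}+a\tau\}>0\quad\text{for every }a>0.\tag{3.2}$$

3. *Without either extra condition, $\mathbb P_\theta\big(\widehat L\ge(1-\varepsilon)f_0\,\mathrm{SR}(\theta)\big)\to1$.*

We restrict to $p\ge m$ because otherwise $p$ is the rank of $F$ and is not hidden.

**Univariate Case.** For $m=1$ we have $f\tau\le2$. Theorem 3.2 then caps the certified Sharpe ratio at order $T^{-1/2}$, however large $\tau$ is, as long as $\eta$ is small. This is the order of the sampling error of a strategy with no skill.

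**Multivariate Case.** Parts 1 and 3 show that, as $m\to\infty$, the best fraction that can be guaranteed over all spectra is exactly $f_0$:

| $\tau/m$ | $\le1$ | 2 | 5 | 10 |
|---|---|---|---|---|
| $f_0$ | 100% | 75% | 36% | 19% |

For $\Omega=\omega I$, the certifiable Sharpe ratio $f_0\,\mathrm{SR}(\theta)$ never exceeds $2m/\sqrt T$.

**Remark 2 (Disclosure).** If $p$ is disclosed, restrict the infimum defining $\widehat L$ to markets with $p$ signals. Under the assumptions of Theorem 3.3, equation (C.3) below shows that this certifies $(1-o(1))\,\mathrm{SR}(\theta)$. The loss $1-f$ is thus entirely the cost of withholding one integer.

**Remark 3 (Isolated Eigenvalues).** Condition (3.2) holds for $\Omega=\omega I$. It also holds when $\tau\asymp m$, the spectral distribution of $\Omega/m$ converges, and $\lambda_{\min}/m$ tends to the left edge of the limit. When (3.2) fails and $f\tau=O(m)$, we do not determine the optimum. It then lies between $f_0$ and $f$, whose ratio is bounded.

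## 4 Comparison with the Literature

The haircuts of [JMM25], Kan, Wang and Zheng [KWZ24], and Paulsen and Söhl [PS20] take the number of fitted parameters as given. Chen, Kelly and Malamud [CKM25] give a lower confidence bound for true predictability, which uses the signals and an out-of-sample period.

The closest earlier observation is that of Bailey et al. [BBLZ14]: a selected backtest cannot be judged without the number of trials behind it. Foster and Young [FY10] show that a manager can mimic a skilled return history by taking hidden tail risk. Both arguments concern a single return series. Our allocator also sees the cross-section of forecasts, which makes the question quantitative: some of the performance can be imitated, and the rest can be verified.

For $m=1$, Proposition 3.1 follows from the classical Poisson mixture representation of the noncentral chi-squared law [Fis28]. Our proof uses its matrix analogue, the zonal expansion of James and Constantine [Mui82]. We are not aware of an earlier statement of the matrix inequality.

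Lemma C.1 is the information-plus-noise equation of Dozier and Silverstein [DS07], which we rederive to allow $p+\omega\gg m$. Recovering a signal spectrum from this equation with known $p$ is the problem of free deconvolution [RD07]. With unknown $p$, the solutions turn out to be linked by (C.5), a form of the Marchenko–Pastur equation [MP67] for $\Omega-W$. This is why the imitation in Proposition 3.1 cannot be improved.

## 5 Conclusion

The haircut of [JMM25] can be computed from the backtest alone, at the price of a further factor. Under the conditions of Theorem 3.3(2), that factor is asymptotically $1-mk^*/\tau^2$, and no diagnostic does better.

The ceiling also applies in any larger model that contains this one. The matching certificate relies on the manager having fitted least squares to signals that are independent of the residuals. We give neither a convergence rate nor an efficient algorithm for it.

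## References

- [AT07] R. Adler and J. Taylor. *Random Fields and Geometry*. Springer, 2007.
- [BBLZ14] D. Bailey, J. Borwein, M. López de Prado and Q. Zhu. Pseudo-mathematics and financial charlatanism. *Notices AMS* 61, 2014.
- [CKM25] Z. Chen, B. Kelly and S. Malamud. Limits to (machine) learning. arXiv:2512.12735.
- [DS01] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces I*, 2001.
- [DS07] R. Dozier and J. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.* 98, 2007.
- [Fis28] R. Fisher. The general sampling distribution of the multiple correlation coefficient. *Proc. Roy. Soc. A* 121, 1928.
- [FK94] J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford, 1994.
- [FY10] D. Foster and H. P. Young. Gaming performance fees by portfolio managers. *Quart. J. Econ.* 125, 2010.
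- [HL15] C. Harvey and Y. Liu. Backtesting. *J. Portfolio Management* 42, 2015.
- [JMM25] A. Jacquier, J. Muhle-Karbe and J. Mulligan. In-sample and out-of-sample Sharpe ratios for linear predictive models. arXiv:2501.03938.
- [Kwa94] S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*, 1994.
- [KWZ24] R. Kan, X. Wang and X. Zheng. In-sample and out-of-sample Sharpe ratios of multi-factor asset pricing models. *J. Financial Econ.* 155, 2024.
- [MP67] V. Marchenko and L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sbornik* 72, 1967.
- [Mui82] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- [PS20] D. Paulsen and J. Söhl. Noise fit, estimation error and a Sharpe information criterion. *Quant. Finance* 20, 2020.
- [RD07] Ø. Ryan and M. Debbah. Multiplicative free convolution and information-plus-noise type matrices. Preprint, 2007.

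## A Proof of Proposition 3.1

Put $a=(m+1)/2$ and $j=k/2$. For a partition $\kappa=(\kappa_1\ge\dots\ge\kappa_m\ge0)$, let $C_\kappa$ be the zonal polynomial and $\varphi_\kappa=C_\kappa/C_\kappa(I)$. Write $\kappa+j$ for the partition with $j$ added to all $m$ parts, and set

$$\Gamma_m(\nu,\kappa)=\pi^{m(m-1)/4}\prod_{i=1}^m\Gamma\Big(\nu+\kappa_i-\frac{i-1}2\Big),\qquad d_\kappa=\prod_{i<l}\frac{2\kappa_i-2\kappa_l+l-i}{l-i}.$$

We use four classical facts, from [FK94, Chapter XI] and [Mui82, Section 7.2 and Theorem 10.3.2].

1. On positive definite matrices, $\varphi_\kappa>0$ and $\varphi_{\kappa+j}(Y)=(\det Y)^j\varphi_\kappa(Y)$.
2. $C_\kappa(I)/|\kappa|!=d_\kappa\,\Gamma_m(a,0)/\Gamma_m(a,\kappa)$.
3. For $Y,Z\succ0$,
$$\int_{\Theta\succ0}e^{-\operatorname{tr}\Theta Z}\varphi_\kappa(\Theta Y)\,d\Theta=\Gamma_m(a,\kappa)(\det Z)^{-a}\varphi_\kappa(YZ^{-1}).$$
4. If $A\sim\mathrm{Wis}(p,2\Theta)$ with $p\ge m$, then $A/2$ has density
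$$q_p(Y;\Theta)=e^{-\operatorname{tr}(Y+\Theta)}(\det Y)^{p/2-a}\sum_\kappa\frac{C_\kappa(\Theta Y)}{\Gamma_m(p/2,\kappa)\,|\kappa|!}.$$

Fix $Y\succ0$ and define
$$g_\kappa(\Theta)=\mathbf 1_{\{\Theta\succ0\}}\,e^{-\operatorname{tr}\Theta}\varphi_\kappa(\Theta Y)/\Gamma_m(a,\kappa).$$
Facts 2 and 4 give, for $\Theta\succ0$,

$$q_p(Y;\Theta)=\Gamma_m(a,0)\,e^{-\operatorname{tr}Y}(\det Y)^{p/2-a}\sum_\kappa\frac{d_\kappa\,g_\kappa(\Theta)}{\Gamma_m(p/2,\kappa)}.\tag{A.1}$$

By Fact 3, the Laplace transform of $g_\kappa$ at $Z\succeq0$ is $\det(I+Z)^{-a}\varphi_\kappa(Y(I+Z)^{-1})$. That of $W/2$ is $\det(I+Z)^{-j}$. Fact 1 and uniqueness of Laplace transforms therefore give

$$(\det Y)^j\,\mathbb E\,g_\kappa(\Theta-W/2)=g_{\kappa+j}(\Theta)\tag{A.2}$$

for almost every $\Theta$. The function $g_\kappa$ is bounded and is continuous at nonsingular matrices. For $\Theta\succ0$, the matrix $\Theta-W/2$ is almost surely nonsingular. Both sides of (A.2) are thus continuous on $\{\Theta\succ0\}$, and equality holds throughout this set.

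Now apply (A.1) with parameters $(p+k,\Theta-W/2)$ on $\{W\prec2\Theta\}$ and take expectations. Use (A.2), together with
$$d_\kappa=d_{\kappa+j},\qquad\Gamma_m\big((p+k)/2,\kappa\big)=\Gamma_m(p/2,\kappa+j).$$
The result is exactly the part of the series (A.1) indexed by partitions with $\kappa_m\ge j$. The remaining terms are nonnegative, so taking $\Theta=\Omega/2$ proves the claim. ∎

## B Proof of Theorem 3.2

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use Gaussian concentration: a 1-Lipschitz function of a standard Gaussian vector has variance at most one, and exceeds its mean by $z$ or more with probability at most $e^{-z^2/2}$. Changing units, assume $\Sigma=I$.

### B.1 Three estimates

**Lemma B.1.** *If $p\ge m$ and $\max\{m^2,\tau^2\}\le T$, the law of $A$ is within total variation distance $\tau/\sqrt T$ of $\mathrm{Wis}(p,\Omega)$.*

*Proof.* Rotate so that $\Omega/T=\operatorname{diag}(\gamma_1\ge\dots\ge\gamma_m)$. In (2.2), take $K$ to be the lower triangular Bartlett factor. Its entries are independent, standard normal below the diagonal, and satisfy $K_{ii}^2\sim\chi^2_{T-i+1}$.

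Compare $X$ entry by entry with $(\Omega^{1/2},0)+G$. Each of the $i-1$ subdiagonal entries in row $i$ is $\mathcal N(0,1+\gamma_i)$, and contributes at most $\gamma_i^2/4$ to the relative entropy. By convexity, the diagonal entry contributes at most

$$\frac{\gamma_i}2\,\mathbb E(K_{ii}-\sqrt T)^2\le\frac{\gamma_i}{2T}\,\mathbb E(K_{ii}^2-T)^2\le\frac{3\gamma_i}2.$$

Since $\sum_i(i-1)\gamma_i^2\le\frac12(\sum_i\gamma_i)^2$, the total is at most $2\tau^2/T$. ∎

**Lemma B.2.** *If $z>0$, $W\sim\mathrm{Wis}(k)$ and $\sqrt k+1+z\le\sqrt{k^*(\Omega)}$, then $\mathbb P(W\not\prec\Omega)\le e^{-z^2/2}$.*

*Proof.* Write $W=GG^\top$. Then $W\prec\Omega$ exactly when

$$\Phi=\max_{|u|=|v|=1}\big(u^\top Gv-\sqrt{u^\top\Omega u}\big)<0.$$

The Sudakov–Fernique inequality [AT07, Theorem 2.2.3] says that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected maximum. Since $\|uv^\top-u'v'^\top\|_F^2\le|u-u'|^2+|v-v'|^2$, it gives

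$$\mathbb E\Phi\le\sqrt k+\mathbb E\Psi,\qquad\Psi=\max_{|u|=1}\big(h^\top u-\sqrt{u^\top\Omega u}\big),\quad h\sim\mathcal N(0,I_m).$$

Let $x$ attain (1.1) and put $\gamma=\operatorname{tr}(\Omega-xI)^{-1}$. A convex function of a Gaussian vector is at most its mean with probability at least $1/2$ [Kwa94]. So $h^\top(\Omega-xI)^{-1}h\le\gamma$ with probability at least $1/2$. On that event, two applications of Cauchy–Schwarz give, for $|u|=1$,

$$h^\top u+\sqrt{k^*}\le\sqrt\gamma\sqrt{u^\top\Omega u-x}+\sqrt{1-\gamma}\sqrt x\le\sqrt{u^\top\Omega u}.$$

Thus $\Psi$ has a median at most $-\sqrt{k^*}$. Its variance is at most one, so $\mathbb E\Psi\le1-\sqrt{k^*}$ and $\mathbb E\Phi\le-z$. Concentration of $\Phi$ finishes the proof. ∎

**Lemma B.3.** *Let $U_\nu\sim\mathrm{Wis}(\nu)$.*

*(a) Multiplying $d$ independent standard normals by $\sqrt b$, where $b\in[1/2,2]$, changes their law by at most $\frac12\sqrt d\,|b-1|$ in total variation.*

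*(b) If $\nu\ge\nu'\ge2m$, then $\mathrm{TV}\big(U_\nu,\frac\nu{\nu'}U_{\nu'}\big)\le m(\nu/\nu'-1)$.*

*Proof.* In (a), the relative entropy is $\frac d2(b-1-\log b)\le\frac d2(b-1)^2$.

In (b), the log-likelihood ratio is $\frac{\nu-\nu'}2\log\det U$ plus an affine function of $\operatorname{tr}U$, and the two laws have equal means. With $\psi$ the digamma function, the sum of the two relative entropies is therefore

$$\frac{\nu-\nu'}2\sum_{i=1}^m\int_{\nu'}^\nu\Big[\frac12\psi'\Big(\frac{x-i+1}2\Big)-\frac1x\Big]dx.$$

As $\psi'(y)\le1/(y-1/2)$, each integrand is at most $\frac1{x-i}-\frac1x\le2m/\nu'^2$. The sum is at most $m^2(\nu/\nu'-1)^2$. ∎

### B.2 Choosing the number of additional signals

Since $\eta\le1/4$, we have $m(\omega+p)\le T/16$ and $T\ge16$. Put $c_k=(T-m)/(T-m-k)$. Let $k$ be the largest even integer in $[0,\omega]$ such that either $k=0$ or
$$\sqrt k+1+z\le\sqrt{k^*(\Omega/c_k)}.$$
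Set

$$c=c_k,\qquad k_-=(\sqrt k-1-z)_+^2,\qquad k_+=k^*(\Omega/c_{k+2})\le k^*.$$

Maximality of $k$ and $k_+\le\omega$ give $\sqrt{k+2}+1+z>\sqrt{k_+}$. Hence $\sqrt{k_-}\ge\sqrt{k_+}-(2+\sqrt2+2z)$, and

$$k_-\ge k_+-(7+4z)\sqrt{k^*}.$$

Next, for every $b\ge1$ we have $k^*(\Omega/b)\ge\omega/b-f\omega$. This is trivial if $k^*=0$. Otherwise, let $x\le\omega$ attain (1.1), and insert $x/b$ into the definition of $k^*(\Omega/b)$ to obtain the value $k^*-x(1-1/b)$. Taking $b=c_{k+2}$ yields

$$\frac\omega c-k_-\le f\omega+\frac{2\omega}{T-m}+(7+4z)\sqrt{k^*}.$$

Since $f\ge\min\{1,m/\tau\}\ge1/(\eta^2T)$, the middle term is at most $3\eta^2f\omega$. By (3.1), $\sqrt{k^*}/\omega$ is at most both $\sqrt m/\tau$ and $f/(2\sqrt m)$. It is therefore at most their geometric mean $\sqrt{f/(2\tau)}$. We conclude that

$$\frac\omega c-k_-\le f\omega\Big(1+3\eta^2+\frac{5+3z}{\sqrt{f\tau}}\Big).\tag{B.1}$$

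If $k=0$, this shows that $\overline{\mathrm{SR}}\ge\mathrm{SR}(\theta)$, and the point mass at $\theta$ is the required mixture. Assume from now on that $k\ge2$. Then $\Omega\succ0$, and so $p\ge m$.

### B.3 The imitating markets

Let $p_c=m+\lceil(p-m)/c\rceil$, which lies in $[p/c,\,p]$. Draw $W\sim\mathrm{Wis}(k)$ conditionally on

$$\mathcal E=\{W\prec\Omega/c,\ \operatorname{tr}W\ge mk_-\}.$$

Given $W$, take a market with $p_c+k$ signals, strength matrix $\Omega/c-W$ and residual covariance $cI$. Its normalised weight matrix is that of $\theta$.

The variable $\sqrt{\operatorname{tr}W}$ is 1-Lipschitz in the underlying Gaussians and has mean at least $\sqrt{mk}-1$. Together with Lemma B.2, this gives $\mathbb P(\mathcal E)\ge1-2e^{-z^2/2}$.

**Sharpe ratios.** Each imitating strength matrix has trace at most $y=m(\omega/c-k_-)$. Moreover, $y+(p_c+k)m\ge(\tau^2+pm)/c$. The upper bound in (2.1) increases with the trace, so each Sharpe ratio is at most
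$$\frac{\sqrt c\,y}{\sqrt{T(\tau^2+pm)}}.$$
Since $mk\le\tau^2$, we also have

$$m(c-1)\le2\eta^2\le1/8.\tag{B.2}$$

Combining (2.1), (B.1) and (B.2) gives the bound $\overline{\mathrm{SR}}$.

**Track records.** By Section 2.2, it suffices to compare the laws of $(A,B)$. Let $G$ be an $m\times m$ standard Gaussian matrix, and take all matrices below to be independent. By Lemma B.1, the law under $\theta$ is within $\eta$ of that of

$$\Big((\Omega^{1/2}+G)(\Omega^{1/2}+G)^\top+U_{p-m},\;\;U_{T-p}\Big).$$

Our choice of $c$ ensures $T-p_c-k=\lfloor(T-p)/c\rfloor$. By Lemma B.1 and Proposition 3.1, the law under the mixture is within $\eta+2e^{-z^2/2}$ of that of

$$\Big((\Omega^{1/2}+\sqrt c\,G)(\Omega^{1/2}+\sqrt c\,G)^\top+c\,U_{\lceil(p-m)/c\rceil},\;\;c\,U_{\lfloor(T-p)/c\rfloor}\Big).$$

Lemma B.3(a) and (B.2) give $\mathrm{TV}(G,\sqrt c\,G)\le\eta^2$. It remains to compare $U_\nu$ with $cU_{\nu'}$ for the two pairs above. Both satisfy $\nu'\le\nu$ and $|\nu'-\nu/c|<1$.

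If $\nu'=\nu$, then $\nu(c-1)<c$, and Lemma B.3(a) bounds the distance by $\eta$.

Otherwise $m/\nu\le2\eta^2$. For the first pair this follows from $\nu(c-1)\ge c$ and (B.2), and for the second from $\nu\ge T/2$. Hence $\nu'\ge3\nu/4\ge2m$. Parts (b) and (a) of Lemma B.3, the latter with $b=c\nu'/\nu$, bound the distance by

$$m(\nu/\nu'-1)+\sqrt{m/\nu}\le6\eta^2+\sqrt2\,\eta.$$

This proves the total variation bound. Under the mixture, a certificate exceeds $\overline{\mathrm{SR}}$ with probability at most $\alpha$, which gives the last assertion. ∎

## C Proof of Theorem 3.3

We have $f\tau\ge\min\{\tau,m\}$ and $\tau^2\ge\rho m^2$, so $m\to\infty$ implies $f\tau\to\infty$. Part 1 follows from Theorem 3.2 with $z=(f\tau)^{1/4}$.

For parts 2 and 3, put $N=\omega+p$ and $D=f\sqrt N$. Then $N=O(\omega)$ and

$$\max\{\sqrt m,\;f\tau/\sqrt m\}\le D\le\sqrt N\le\eta\sqrt T.$$

In particular, $D^2\ge f\tau\to\infty$.

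### C.1 Compatible markets

For any market with $p\ge m$, let $X_0=(\Omega^{1/2},0)+G$, and let $\bar\sigma_i(\theta)$ be the expectation of its $i$-th largest singular value $\sigma_i(X_0)$. Singular values are 1-Lipschitz, so

$$N-1\le\frac1m\sum_i\bar\sigma_i(\theta)^2\le N.\tag{C.1}$$

Jensen's inequality also gives $\|\Omega\|^{1/2}\le\bar\sigma_1(\theta)$.

We recall [DS01, Theorem II.13]. For $\nu\ge m$, the singular values of an $m\times\nu$ standard Gaussian matrix all lie within $\sqrt m+z$ of $\sqrt\nu$, except with probability $2e^{-z^2/2}$. The smallest has mean at least $\sqrt\nu-\sqrt m$.

Take $z=\sqrt D$ and $y=\sqrt m+z\le2D$. Apply this result to $B$ and to the symmetric square root $K$ in (2.2). Since $\widehat\sigma_i=\sigma_i(B^{-1/2}X)$, for each $i$ we obtain

$$\big|\sqrt{T-p}\,\widehat\sigma_i-\bar\sigma_i(\theta)\big|\le z+y\big(\widehat\sigma_i+\bar\sigma_1(\theta)/\sqrt T\big),\tag{C.2}$$

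except with probability $6e^{-z^2/2}$. This holds under every market with at least $m$ signals, using that market's parameters and the same $z$ and $y$.

As $m\le D^2$, we have $me^{-z^2/2}\to0$. With probability tending to one, therefore, $\widehat\sigma_m>0$ and the true market satisfies (C.2) for all $i$. We work on this event.

Let $\tilde\theta$ be compatible, and mark its parameters with tildes. Then $\tilde p\ge m$, because $\widehat\sigma_m>0$. The values of $\widehat\sigma_i$ satisfying (C.2) form an interval, and eventually $6e^{-z^2/2}<\alpha/(2m)$. Compatibility thus forces (C.2) to hold for $\tilde\theta$ too.

For the true market, (C.1) and (C.2) give $\widehat\sigma_1=O(\eta)$. For $\tilde\theta$, they then give $\bar\sigma_1(\tilde\theta)=O(\eta\sqrt T)$ and $\tilde p=O(\eta^2T)$. So the right side of (C.2) is $o(D)$ for both markets, and $c:=(T-p)/(T-\tilde p)\to1$. Using (C.1) again,

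$$\max_i\big|\sqrt c\,\bar\sigma_i(\tilde\theta)-\bar\sigma_i(\theta)\big|=o(D),\qquad\sqrt{c\tilde N}=\sqrt N+o(D).\tag{C.3}$$

In particular $\tilde N/N\to1$, and (2.1) gives $\mathrm{SR}(\tilde\theta)/\mathrm{SR}(\theta)=(1+o(1))\,\tilde\omega/\omega$.

It remains to prove a deterministic statement. Every sequence satisfying (C.3) has $\liminf\tilde\omega/(f_0\omega)\ge1$, and under the hypotheses of part 2 it has $\liminf\tilde\omega/(f\omega)\ge1$. We may pass to subsequences freely, so assume that $D/\sqrt m$ either diverges or is bounded.

### C.2 Dispersed spectra

Suppose $D/\sqrt m\to\infty$, which covers the case $f\tau/m\to\infty$. Testing against the bottom eigenvector of $\Omega$ gives $\bar\sigma_m(\theta)\le\sqrt{\lambda_{\min}+p}$. Dropping the first $m$ columns of $\tilde X_0$ gives $\bar\sigma_m(\tilde\theta)\ge\sqrt{\tilde p}-2\sqrt m$. Since $D\sqrt N=fN$, equation (C.3) implies

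$$c\tilde p\le\lambda_{\min}+p+o(fN),\qquad c\tilde N=N+o(fN).$$

By (3.1), $\lambda_{\min}\le k^*+2\sqrt{mN}=k^*+o(fN)$. Subtracting, we find
$$c\tilde\omega\ge\omega-k^*-o(fN)=(1-o(1))f\omega.$$
This proves both claims in this case.

### C.3 The spectral equation

Put $v=\sqrt{mN}$ and $\delta=\sqrt{m/N}\le1$, and note that $\rho=\omega/N$. Let $\mu$ be the empirical spectral distribution of $(\Omega-\omega I)/v$. For $\operatorname{Im}\zeta>0$, define

$$g(\zeta)=\frac vm\,\mathbb E\operatorname{tr}\big(X_0X_0^\top-(N+v\zeta)I\big)^{-1}.$$

**Lemma C.1.** *Fix $\zeta\in i[10,\infty)$ and write $g=g(\zeta)$. Uniformly over markets with $p\ge m$,*

$$\frac g{1+\delta g}=\int\frac{\mu(dx)}{x-\xi}+O(1/m),\qquad\xi=\zeta(1+\delta g)^2+(g+\delta)(1+\delta g)+\rho g,$$

*and $|\xi-\zeta|\le4$.*

*Proof.* The last bound follows from $|g|\le1/|\zeta|$. Write $X_0=M+G$, and set
$$w=N+v\zeta,\qquad Q=(X_0X_0^\top-wI)^{-1},\qquad\gamma=\operatorname{tr}Q,\qquad a=1+\mathbb E\gamma=1+\delta g.$$
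Then $\|Q\|\le1/v$, $|w|=O(N)$, and $\|QX_0\|^2\le\|Q\|+|w|\|Q\|^2=O(1/m)$. The gradient of $\gamma$ is $-2Q^2X_0$, so the Gaussian Poincaré inequality gives $\mathbb E|\gamma-\mathbb E\gamma|^2=O(v^{-2})$.

Gaussian integration by parts yields

$$\mathbb E\big[((1+\gamma)I+Q)QX_0\big]=(\mathbb EQ)M,\qquad\mathbb E[QX_0G^\top]=\mathbb E\big[(p-m-1-w\gamma)Q-wQ^2\big].$$

Measure matrix errors in the norm $\|\cdot\|_F/\sqrt m$, in which $M$ has size at most $\sqrt N$. The preceding bounds give

$$a\,\mathbb E[QX_0M^\top]=(\mathbb EQ)\Omega+O(1/m),\qquad\mathbb E[QX_0G^\top]=\big(p-m-w(a-1)\big)\mathbb EQ+O(1/m).$$

Substituting into $I+wQ=QX_0M^\top+QX_0G^\top$, we get

$$aI=(\mathbb EQ)\big(\Omega-(wa^2-(p-m)a)I\big)+O(1/m).$$

Here $wa^2-(p-m)a=\omega+v\xi$. Multiply by $(\Omega-(\omega+v\xi)I)^{-1}$, whose operator norm is at most $1/v$, and take $v/m$ times the trace. ∎

### C.4 Concentrated spectra

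Suppose now that $D=O(\sqrt m)$. Then $m\to\infty$ and

$$\rho\le f\omega/v=O(1),\qquad\omega-\lambda_{\min}\le f\omega=O(v).$$

If $\tilde\omega/\tilde v\to\infty$ there is nothing to prove, so assume $\tilde\omega/\tilde v\to b<\infty$.

**Step 1: A relation between the two spectra.** Put $e_i=(\sigma_i(X_0)-\sqrt N)/\sqrt m$, so that

$$g(\zeta)=\frac1m\sum_i\mathbb E\,(2e_i+\delta e_i^2-\zeta)^{-1}.$$

By (C.3) and the variance bound, $\max_i\mathbb E|\sqrt c\,\tilde e_i-e_i|\to0$ under any coupling. On the set $\{0\le\delta\le1,\ \delta e\ge-1\}$, the function $(2e+\delta e^2-\zeta)^{-1}$ is continuous and vanishes uniformly as $|e|\to\infty$. Hence

$$g(\zeta)-\tilde g(\zeta)\to0.\tag{C.4}$$

The measures $\mu$ and $\tilde\mu$ have mean zero and are supported in a fixed half-line $[-K_0,\infty)$, so they are tight. Pass to a subsequence along which $\mu,\tilde\mu,\delta,\rho$ converge and, by Montel's theorem, so does $g$. From here on these symbols denote the limits, and a subscript $n$ marks terms of the sequence.

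The measure $\tilde\mu$ is supported in $[-b,\infty)$, and $\tilde\rho_n\to\delta b$. Set $\Delta=\rho-\delta b\in[-1,1]$. Let $u(\xi)=\int(x-\xi)^{-1}\mu(dx)$, and define $\tilde u$ likewise.

Apply Lemma C.1 to both markets and use (C.4). This gives $u(\xi)=g/(1+\delta g)=\tilde u(\xi-\Delta g)$, that is,

$$u(\xi)=\tilde u(h(\xi)),\qquad h(\xi)=\xi-\frac{\Delta\,u(\xi)}{1-\delta u(\xi)},\tag{C.5}$$

along an unbounded continuous curve in $\{\operatorname{Im}\xi\ge6\}$. Both sides are analytic on the connected set of points at distance more than 3 from $[-K_0,\infty)$. Hence (C.5) holds on that set, and in particular for all sufficiently negative real $\xi$.

**Step 2: Positivity bounds $b$ from below.** Let $\ell=\min\operatorname{supp}\mu$, and define

$$\mathcal I=\{\xi<\ell:\delta u(\xi)<1\}=(-\infty,\xi_0),\qquad J(\xi)=-\xi+(\rho+\delta\xi)u(\xi).$$

We claim that

$$b\ge b_*:=\min\Big\{\inf_{\mathcal I}J,\;\rho/\delta\Big\},\tag{C.6}$$

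where $\rho/0=\infty$. Suppose instead that $b<b_*$. Then $\Delta>0$, and on $\mathcal I$ we have

$$h(\xi)+b=\frac{b-J(\xi)}{1-\delta u(\xi)}\le b-b_*<0.$$

So $h(\mathcal I)$ stays a positive distance to the left of $\operatorname{supp}\tilde\mu$, and (C.5) extends analytically to all of $\mathcal I$. Both $u$ and $\tilde u$ are positive and strictly increasing to the left of their supports. Thus $h$ increases to a finite limit $h_0<-b$ as $\xi\uparrow\xi_0$.

It follows that $\Delta u/(1-\delta u)=\xi-h$ stays bounded as $\xi\uparrow\xi_0$. This forces $\delta\tilde u(h_0)<1$, and hence $\xi_0=\ell$.

The inverse of $h$ is $x\mapsto x+\Delta\tilde u(x)/(1-\delta\tilde u(x))$, which is analytic at $h_0$ with derivative at least one. So $h$, and with it $u=\tilde u\circ h$, extends analytically across $\ell$, with real values on the real axis. By Stieltjes inversion, $\mu$ has no mass near $\ell$. This contradicts the definition of $\ell$ and proves (C.6).

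**Step 3: Comparison with $k^*$.** For $x=\omega+v\xi<\lambda_{\min}$, direct substitution gives

$$\omega-x\big(1-\operatorname{tr}(\Omega-xI)^{-1}\big)=v\big[-\xi+(\rho_n+\delta_n\xi)u_n(\xi)\big].\tag{C.7}$$

Assume (3.2). Since $\tau\le v$, it implies $(\lambda_{\min}-\omega)/v\to\ell$. For fixed $\xi\in\mathcal I$ we then have $u_n(\xi)\to u(\xi)$, and eventually $x<\lambda_{\min}$ and $\operatorname{tr}(\Omega-xI)^{-1}<1$. The left side of (C.7) is then at least $\omega-k^*=f\omega$, whatever the sign of $x$. Also $f\omega/v\le\rho_n/\delta_n$. Therefore
$$\limsup f\omega/v\le b_*\le b.$$
As $\tilde\omega/v\to b$ and $f\omega/v$ is bounded away from zero, part 2 follows.

Without (3.2), Fatou's lemma shows that $\mu$ has mean at most zero. So $\ell\le0$, and Jensen's inequality gives $u(\xi)\ge-1/\xi$ on $\mathcal I$. Fix $\xi\in\mathcal I$.

- If $\rho+\delta\xi\le0$, then $J(\xi)-\rho/\delta=-(\rho+\delta\xi)(1-\delta u(\xi))/\delta\ge0$.
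- If $\rho+\delta\xi>0$, then $J(\xi)\ge-\xi-(\rho+\delta\xi)/\xi$. Applying (C.7) to the matrix $\omega I$ shows that this is at least $\limsup f_0\omega/v$.

Since $\rho_n\le f_0\omega/v\le\rho_n/\delta_n$, we obtain $\limsup f_0\omega/v\le b_*\le b$, with $f_0\omega/v$ bounded away from zero. Part 3 follows. ∎
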